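# The Limit of Timescale Separation in Gaussian Approximation for Two-Timescale Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the step sizes of linear two-timescale stochastic approximation (TTSA) can be separated before Gaussian approximation of the slow iterate breaks down. The fast and slow step sizes have orders $n^{-a}$ and $n^{-b}$, with $1/2<a<b<1$. The data form a Markov chain that mixes at rate $k^{-\kappa}$, and the Poisson equation for the noise at the solution has a bounded solution. The threshold is $b=(1+\kappa)a$. Below it, the worst-case convex distance to the Gaussian limit is $n^{-r}$ up to logarithms, where $r=\min\{1-b,\ b-a,\ a-b/2,\ (1+\kappa)a-b\}$. Above it, a pair of scalar recursions with a positive definite mean matrix diverges almost surely, at speed $\exp(n^{1-(1+\kappa)a+o(1)})$. Thus decreasing the slow step size can turn an asymptotically normal algorithm into a divergent one. The best exponent over all $(a,b)$ is $\min\{\kappa/(2+2\kappa),1/5\}$. For the Polyak–Ruppert average, no finite $\kappa$ guarantees a polynomial rate.

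## 1 Introduction

Two-timescale stochastic approximation couples a fast recursion with a slow one (Borkar 1997). Its linear form underlies the policy evaluation algorithms GTD and TDC. Given data $\{X_k\}$, it runs as

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\mathbf b_1(X_{k+1})-\mathbf A_{11}(X_{k+1})\theta_k-\mathbf A_{12}(X_{k+1})w_k\},\\
w_{k+1}&=w_k+\gamma_k\{\mathbf b_2(X_{k+1})-\mathbf A_{21}(X_{k+1})\theta_k-\mathbf A_{22}(X_{k+1})w_k\}.
\end{aligned}\tag{1}
$$

The initial point is deterministic. The step sizes are

$$
\beta_k=c_\beta(k+k_0)^{-b},\qquad \gamma_k=c_\gamma(k+k_0)^{-a},\qquad 1/2<a<b<1,
$$

with fixed $c_\beta,c_\gamma>0$ and $k_0\ge1$. The target $(\theta^\star,w^\star)$ solves the linear system with averaged coefficients. For independent noise, Konda and Tsitsiklis (2004) proved that $\beta_n^{-1/2}(\theta_n-\theta^\star)$ is asymptotically normal.

Butyrin et al. (2025) study the rate of this Gaussian approximation (GAR) in convex distance. For uniformly geometrically ergodic data they report rates up to $n^{-1/6}$. They conclude that the last iterate benefits from a wider separation of the timescales, and they ask for lower bounds. We show that the mixing speed of the data puts a sharp limit on the separation. Our contributions are as follows.

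- **A threshold.** For chains that mix at rate $k^{-\kappa}$, the slow iterate is asymptotically normal if $b<(1+\kappa)a$. If $b>(1+\kappa)a$, it can diverge almost surely, and we find the fastest possible speed of divergence.
- **Exact rates below the threshold.** We prove matching upper and lower bounds for every $(a,b,\kappa)$. The rate $n^{-1/6}$ can be guaranteed if and only if $\kappa\ge1/2$. The best rate improves until $\kappa=2/3$, where it reaches $n^{-1/5}$. Faster mixing brings no further gain.
- **An obstruction for averaging.** For every finite $\kappa$, the approximation error of the Polyak–Ruppert average can exceed a negative power of $\log n$.

**Notations.** We write $|\cdot|$ for the Euclidean and operator norms, and $\|\cdot\|_p$ for the $L^p$ norm. The constants $c,C>0$ may depend on the problem and the step-size schedule, but not on $n$. The relation $u_n\lesssim v_n$ means that $u_n\le C(\log n)^Cv_n$ for all large $n$.

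**Related works.** Central limit theorems for TTSA were also obtained by Mokkadem and Pelletier (2006) and, for Markov noise, by Hu, Doshi and Eun (2024). Kong et al. (2025) give Wasserstein rates for the average. Kwon et al. (2024) show that, with constant steps, Markov noise creates a bias of the order of the step sizes. This effect underlies our exponent $a-b/2$.

Several sharp rates are known for one timescale (Butyrin et al. 2026; Cai, Qin and Zhang 2026; Liu 2026; Zhang and Xie 2026). Levin et al. (2026) prove a last-iterate lower bound for approximation with the limiting covariance, which is the effect behind our exponent $1-b$. We know of no earlier threshold that links separation to mixing.

The closest predecessor of our divergent example is Example 1 of Durmus et al. (2021). There, a chain that is not geometrically ergodic makes the *moments* of a single scalar recursion unbounded. We show that a slow second variable turns this into divergence of almost every *path*. Derrida and Hilhorst (1983) found a related sensitivity to weak coupling in i.i.d. products of $2\times2$ matrices.

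Our proofs use the change of variables of Konda and Tsitsiklis (2004), Lindeberg's method as in Bolthausen (1982) and Rio (1995), and a subdivision argument in the spirit of Young (1936). The idea of paying only a first moment for a remainder comes from Chen and Shao (2007).

## 2 Gaussian Approximation without Moment Bounds

The convex distance is $\rho^{\rm Conv}(U,U')=\sup_S|\mathbb P(U\in S)-\mathbb P(U'\in S)|$, where $S$ ranges over convex Borel sets. The usual approach writes the normalized error as $W+R$, with $W$ linear in the noise, and bounds a high moment of $R$.

This approach is unavailable here. In Example 2 below, $\mathbb E|\theta_n|$ grows faster than every power of $n$, even when $\theta_n$ is asymptotically normal. We proceed in three steps instead.

1. We control the iterates on an event $\Omega$ whose complement has an explicit probability bound.
2. We take for $W$ the exact response of the coupled mean recursion. The lag of the fast variable then changes only the covariance of $W$, by $O(\beta_n/\gamma_n)$.
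3. We show that $|R|\le Y^-+Y^+$ on $\Omega$, where each of $Y^\pm$ ignores a long stretch of the data. That stretch smooths the law of $W$, so the remainder costs only $\mathbb EY^-+\mathbb EY^+$.

## 3 GAR for TTSA with Slowly Mixing Noise

**Assumptions and definitions.** Let $\{X_k\}$ be a Markov chain on a Polish space, with kernel $\mathrm P$, invariant law $\pi$ and initial law $\mu$. Let $\mathbf A=(\mathbf A_{ij})$ and $\mathbf b=(\mathbf b_i)$ be the block coefficients in (1), and put

$$
A=(A_{ij})=\pi(\mathbf A),\qquad \Delta=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad J=(\mathrm{Id},\,-A_{12}A_{22}^{-1}).
$$

**A1.** The functions $\mathbf A$ and $\mathbf b$ are bounded, and $-A_{22}$ and $-\Delta$ are Hurwitz.

**A2($\kappa$).** For some $\kappa>0$ and all $k\ge1$,

$$
\int \mathsf d_{\rm tv}(\mathrm P^k(x,\cdot),\pi)\,\pi(dx)+\mathsf d_{\rm tv}(\mu\mathrm P^k,\pi)\le Ck^{-\kappa}.
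$$

The noise at the solution is $\varepsilon(x)=\mathbf b(x)-\mathbf A(x)(\theta^\star,w^\star)$, where $(\theta^\star,w^\star)=A^{-1}\pi(\mathbf b)$.

**A3.** There is a bounded function $g$ with $\varepsilon=g-\mathrm Pg$. With $\xi_k=g(X_{k+1})-\mathrm Pg(X_k)$ and $\Gamma=\mathbb E_\pi[\xi_0\xi_0^\top]$, the matrix $\Sigma_\varepsilon=J\Gamma J^\top$ is positive definite.

Uniform geometric ergodicity implies A2($\kappa$) for every $\kappa$, and it implies that $g$ exists. For slowly mixing chains, A3 keeps the additive noise well behaved, so that any failure is caused by the recursion itself. If the noise at the solution is a martingale difference, one can take $g=\varepsilon$.

Set $z_k=(x_k,y_k)=(\theta_k-\theta^\star,w_k-w^\star)$ and $\Lambda_k=\operatorname{diag}(\beta_k\mathrm{Id},\gamma_k\mathrm{Id})$. With $\varepsilon_k=\varepsilon(X_{k+1})$ and $\tilde A_k=\mathbf A(X_{k+1})-A$, the recursion becomes

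$$
z_{k+1}=z_k+\Lambda_k(\varepsilon_k-Az_k-\tilde A_kz_k).\tag{2}
$$

### 3.1 Stability of the matrix products

Let $\Phi_{j,k}$ be the random matrix that maps $z_j$ to $z_k$ when $\varepsilon$ is deleted from (2).

**Proposition 1.** *Assume A1 and A2($\kappa$) with $\kappa<1$. There are random integers $B_{j,k}\ge0$, nondecreasing in the interval $[j,k)$, such that*

$$
|\Phi_{j,k}|\le C\exp\Big(CB_{j,k}-c\sum_{i=j}^{k-1}\beta_i\Big),\qquad \mathbb EB_{j,k}\le C\sum_{i=j}^{k-1}\gamma_i^{1+\kappa}.
$$

**Discussion.** The variable $B_{j,k}$ counts the windows, of length about $1/\gamma_i$, on which the coefficients fail to average. Such windows occur at frequency at most of order $\gamma_i^{1+\kappa}$, while errors are forgotten at rate $\beta_i$. The threshold is the point at which these two rates meet.

### 3.2 GAR for the last iterate

Let $\Sigma$ solve $\Delta\Sigma+\Sigma\Delta^\top=\Sigma_\varepsilon$, and define

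$$
\mathsf d_n=\rho^{\rm Conv}\big(\beta_n^{-1/2}(\theta_n-\theta^\star),\,\mathcal N(0,\Sigma)\big),
$$

$$
r=\min\{1-b,\ b-a,\ a-b/2,\ (1+\kappa)a-b\}.
$$

**Theorem 1.** *Assume A1, A2($\kappa$) and A3. If $b<(1+\kappa)a$, then $\mathsf d_n\lesssim n^{-r}$.*

**Proof sketch.** Proposition 1 lets us restart the recursion from zero error about $\beta_n^{-1}\log^2n$ steps before time $n$. We freeze the step sizes on this window and follow the scheme of Section 2. The full proof is in Appendices B–D.

**Discussion.** The four exponents come, in order, from the drift of the step sizes, the lag of the fast variable, the Markov bias, and rare unstable episodes. We do not need the condition $2b>1+a$ of Butyrin et al. (2025), a small ratio $c_\beta/c_\gamma$, or an offset $k_0$ that depends on $n$.

## 4 Lower Bounds and Divergence

In this section we assume $\beta_0,\gamma_0\le1/10$. Other schedules reduce to this case by multiplying all coefficients of the examples by a small constant.

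**Example 1.** Let $\sigma_k,\sigma'_k$ be independent uniform signs, let $X_k=(\sigma_{k-1},\sigma_k,\sigma'_k)$, and let $\theta_0=w_0=0$. Consider

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\{\sigma'_{k+1}+\sigma_{k+1}-\theta_k-(1-\sigma_k)w_k\},\\
w_{k+1}&=w_k+\gamma_k(\sigma_{k+1}-w_k).
\end{aligned}
$$

Since $\mathrm P^2(x,\cdot)=\pi$, the chain is uniformly geometrically ergodic. Here $A_{22}=\Delta=\Sigma_\varepsilon=1$, $\theta^\star=0$ and $\Sigma=1/2$.

**Example 2.** Let $\Psi(j)=1-\frac12(j+1)^{-\kappa}$ for integers $j\ge0$. Let $D_k\ge0$ be i.i.d. integers with $\mathbb P(D_k\le j)=\Psi(j)/\Psi(j+1)$. Define the random exchange chain (Helland and Nilsen 1976)

$$
Q_{k+1}=\max\{Q_k-1,\,D_{k+1}\},
$$

where $Q_0$ has distribution function $\Psi$. Let $U_k$ be i.i.d. uniform on $[-1,1]$ and independent of these variables, and put $X_k=(Q_k,U_k)$. Consider

$$
\begin{aligned}
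\theta_{k+1}&=\theta_k+\beta_k(U_{k+1}-\theta_k+w_k),\\
w_{k+1}&=w_k+\gamma_k(\theta_k-\mathbf A_{22}(Q_{k+1})w_k),
\end{aligned}
$$

with $\mathbf A_{22}(0)=5$ and $\mathbf A_{22}(j)=-1$ for $j\ge1$. Appendix E verifies A1, A2($\kappa$) and A3. The solution is zero, and the mean matrix $A=\begin{pmatrix}1&-1\\-1&2\end{pmatrix}$ is positive definite. The example is therefore stochastic gradient descent, with two learning rates, on a strongly convex quadratic.

### 4.1 Lower bounds for the last iterate

**Theorem 2.**

1. *In Example 1, $\mathsf d_n\gtrsim n^{-(1-b)}+n^{-(b-a)}+n^{-(a-b/2)}$.*
2. *In Example 2, if $b\le(1+\kappa)a$, then $\mathsf d_n\gtrsim n^{-((1+\kappa)a-b)}$.*

*Hence, for $b\le(1+\kappa)a$, independent copies of the two examples form one problem that satisfies A1–A3 and has $\mathsf d_n\gtrsim n^{-r}$.*

**Corollary 1.** *The largest exponent that a choice of $(a,b)$ can guarantee under A1, A2($\kappa$) and A3 is*

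$$
r^\star(\kappa)=\min\Big\{\frac{\kappa}{2+2\kappa},\ \frac15\Big\}.
$$

*It is attained at $a=1-2r^\star$, $b=1-r^\star$. For uniformly geometrically ergodic chains the largest exponent is $1/5$.*

**Discussion.** Part 1 also corrects Theorem 4 of Butyrin et al. (2025). At $a=2/3$ and $b=0.95$, that theorem asserts an exponent above $0.09$, while the worst-case exponent is $0.05$. The discrepancy comes from the normalized covariance, which converges at rate $n^{-(1-b)}$ and not at rate $n^{-b}$. Our proof of this term also works with i.i.d. noise, and it is uniform in $k_0\le n$. It therefore covers their logarithmically growing offset.

### 4.2 Divergence beyond the threshold

**Theorem 3.** *Let $b>(1+\kappa)a$. In Example 2, from any initial point, almost surely*

$$
|\theta_n|=\exp\big(n^{1-(1+\kappa)a+o(1)}\big).
$$

*For every problem satisfying A1 and A2($\kappa$), the right-hand side is an almost sure upper bound on $|\theta_n|$.*

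**Proof sketch.** All one-step matrices in Example 2 have nonnegative entries, so gains cannot cancel. An excursion of $Q$ of length $6\gamma_n^{-1}\log n$ multiplies the sensitivity of $\theta$ to earlier noise by $n^3$. About $n^{1-(1+\kappa)a}$ such excursions occur before time $n$, while the total contraction is only $\exp(-Cn^{1-b})$. The upper bound follows from Proposition 1.

**Discussion.** Take $\kappa=1/4$ and $a=0.6$. With $b=0.7$, the slow iterate is asymptotically normal. With the eventually smaller slow steps given by $b=0.8$, the same data give $|\theta_n|=\exp(n^{1/4+o(1)})$. The schedule favoured by Butyrin et al. (2025) has $a=2/3$ and $b$ close to $1$. For every $\kappa<1/2$, it diverges on Example 2 once $b$ is close enough to $1$.

The divergence proof does not use $a>1/2$. If smaller $a$ is allowed, every finite $\kappa$ admits a divergent schedule.

### 4.3 Lower bound for Polyak–Ruppert averaged TTSA

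**Proposition 2.** *In Example 2, for every $\kappa>0$ and all $1/2<a<b<1$, the average $\bar\theta_n=n^{-1}\sum_{k=1}^n\theta_k$ satisfies*

$$
\mathbb P(|\bar\theta_n-\theta^\star|>1)\ge c(\log n)^{-\kappa/(1-a)}
$$

*for all large $n$. A lower bound of the same order holds for the convex distance between $\sqrt n(\bar\theta_n-\theta^\star)$ and any fixed Gaussian law.*

**Discussion.** The last iterate forgets an early unstable episode, but the full average retains it. For $\kappa\ge2/3$, a single run can have approximation error $n^{-1/5+o(1)}$ for the last iterate and $n^{-o(1)}$ for the average.

## 5 Applications to TDC and GTD

Consider a trajectory $(s_k,a_k)$ under a fixed policy, with discount $\lambda\in(0,1)$, bounded rewards $r_k=r(s_k,a_k)$ and bounded features $\varphi_k=\varphi(s_k)$. Put $\delta_k=r_k+(\lambda\varphi_{k+1}-\varphi_k)^\top\theta_k$. The two algorithms use the following update directions in (1).

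| | slow direction | fast direction |
|---|---|---|
| GTD | $(\varphi_k-\lambda\varphi_{k+1})\varphi_k^\top w_k$ | $\delta_k\varphi_k-w_k$ |
| TDC | $\delta_k\varphi_k-\lambda\varphi_{k+1}\varphi_k^\top w_k$ | $(\delta_k-\varphi_k^\top w_k)\varphi_k$ |

Take $X_{k+1}=(s_k,a_k,s_{k+1})$. This chain satisfies A2($\kappa$) whenever the state chain does. In stationarity, let $\bar C=\mathbb E[\varphi_k\varphi_k^\top]$ and $\bar A=\mathbb E[\varphi_k(\varphi_k-\lambda\varphi_{k+1})^\top]$, and suppose that $\bar C\succ0$. Then $\bar A$ is invertible, because $v^\top\bar Av\ge(1-\lambda)v^\top\bar Cv$. We have $A_{22}=\mathrm{Id}$ for GTD and $A_{22}=\bar C$ for TDC. In both cases $\Delta=\bar A^\top A_{22}^{-1}\bar A$, so A1 holds.

Suppose also that the value function equals $\varphi^\top\theta^\star$, and let $\delta_k^\star$ be the TD error at $\theta^\star$. Then $w^\star=0$, and the Bellman equation gives $\mathrm P\varepsilon=0$. Moreover, $J\varepsilon_k=\bar A^\top A_{22}^{-1}\delta_k^\star\varphi_k$. Thus A3 holds if $\mathbb E[(\delta_k^\star)^2\varphi_k\varphi_k^\top]\succ0$.

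Both algorithms then attain the rate $n^{-r^\star(\kappa)}$, up to logarithms, for every $\kappa>0$. Our lower bounds concern the class (1). We do not claim them for these two algorithms.

## 6 Conclusion

The mixing exponent limits the separation of timescales in linear TTSA. We found the threshold, the exact polynomial rate of Gaussian approximation below it, and the exact exponent of divergence above it. On the line $b=(1+\kappa)a$, Theorem 2 excludes every polynomial rate, but we have not decided whether the central limit theorem holds there. We have not optimized the logarithmic factors or the dependence on dimension.

## Appendix A. Notation and standard inequalities

Throughout, $n$ is large, $\beta=\beta_n$, $\gamma=\gamma_n$, and

$$
\nu=\frac1{n\beta},\qquad q=\frac\beta\gamma,\qquad \eta=\frac{\gamma^{1+\kappa}}\beta,\qquad N=\lceil1/\beta\rceil,\qquad L=\lceil\gamma^{-1}\log^2n\rceil .
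$$

Thus $n^{-r}$ has the order of $\nu+q+\gamma/\sqrt\beta+\eta$, and $L=o(N)$.

For an integer interval $I=[s,t)$, write $h[I]=h[s,t)=\sum_{k\in I}h_k$. Let $\mathcal F_k=\sigma(X_j:j\le k)$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. Such events can be ignored in expectations of variables bounded by a power of $n$. We use three standard facts.

**(F1) Mixing.** Suppose the chain is stationary. By A2 and the Markov property, the joint law of $(X_j)_{j\le s}$ and $(X_j)_{j\ge s+k}$ is within $C(1+k)^{-\kappa}$ of the product law in total variation. For a bounded function $Y$ of the second family,

$$
\mathbb E\big|\mathbb E[Y\mid\mathcal F_s]-\mathbb EY\big|\le C\|Y\|_\infty(1+k)^{-\kappa}.
$$

If $\kappa<1$, summing covariances gives $\|\tilde A[I]\|_2\le C|I|^{1-\kappa/2}$.

**(F2) Concentration.** Under A3, the $\xi_k$ are bounded and $\mathbb E[\xi_k\mid\mathcal F_k]=0$. By telescoping, $|(\varepsilon-\xi)[I]|\le C$. The Azuma–Hoeffding inequality shows that

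$$
\Omega_0=\{|\varepsilon[I]|\le|I|^{1/2}\log n\ \text{ for all }I\subset[0,n)\}
$$

has a negligible complement. The same holds for sums of the $\xi_k$ with bounded deterministic weights.

**(F3) Gaussian shells.** Let $G$ be Gaussian with covariance at least $c\,\mathrm{Id}$. For convex $S$, one has $\mathbb P(\operatorname{dist}(G,\partial S)\le t)\le Ct$ (Ball 1993). Consequently,

$$
\rho^{\rm Conv}(U,G)\le\rho^{\rm Conv}(U',G)+Ct+\mathbb P(|U-U'|>t).
$$

## Appendix B. Stability bounds

In Appendices B–D we assume $\kappa<1$. This loses nothing in Theorem 1, since replacing any $\kappa\ge1$ by $b/(2a)<1$ leaves $r$ unchanged.

For $z=(x,y)$ put $u=y+A_{22}^{-1}A_{21}x$. Then

$$
Az=(\Delta x+A_{12}u,\ A_{22}u).\tag{3}
$$

By A1 and Lyapunov's lemma, there are norms $|\cdot|_\Delta$ and $|\cdot|_{22}$ in which $\mathrm{Id}-t\Delta$ and $\mathrm{Id}-tA_{22}$, respectively, have norm at most $1-c_0t$ for small $t>0$.

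**Lemma 1.** *There are a norm $V$ and constants $c_1,C_1>0$ with the following property. Let $0<t_2\le c_1$ and $0<t_1\le c_1t_2$, and let*

$$
z'=z-\operatorname{diag}(t_1\mathrm{Id},t_2\mathrm{Id})(Az+\zeta).
$$

*If $v\ge\max\{V(z),C_1|\zeta|\}$, then $V(z')\le(1-c_1t_1)v$.*

*Proof.* Take $V(z)=\max\{|x|_\Delta,C_0|u|_{22}\}$ with $C_0\ge1$. By (3),

$$
\begin{aligned}
|x'|_\Delta&\le(1-c_0t_1)v+Ct_1(v/C_0+|\zeta|),\\
C_0|u'|_{22}&\le(1-c_0t_2)v+CC_0(t_2|\zeta|+t_1v).
\end{aligned}
$$

Choose $C_0$ large, and then choose $C_1$ large and $c_1$ small. ∎

**Lemma 2.** *Let $\delta>0$ be small and $s$ large, and let $I=[s,s+\ell)$ with $1\le\ell\le\delta/\gamma_s$. Put $\bar\varepsilon=\max_{I'\subset I}|\varepsilon[I']|$. Every solution of (2) satisfies*

$$
\max_{s\le k\le s+\ell}|z_k-z_s|\le C(\delta|z_s|+\gamma_s\bar\varepsilon).
$$

*Moreover, $z_{s+\ell}=z_s-\ell\Lambda_s(Az_s+\zeta)$ with*

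$$
|\zeta|\le C(\delta+|\tilde A[I]|/\ell)|z_s|+C\bar\varepsilon/\ell .
$$

*The constants do not depend on $\delta$.*

*Proof.* Call the maximum $d$. The step sizes are monotone, so summation by parts in (2) gives $d\le C\gamma_s\bar\varepsilon+C\delta(|z_s|+d)$. This proves the first bound. Next,

$$
\ell\zeta=\sum_{k\in I}\big\{\Lambda_s^{-1}\Lambda_k\big((A+\tilde A_k)z_k-\varepsilon_k\big)-Az_s\big\},
$$

and $|\Lambda_s^{-1}\Lambda_k-\mathrm{Id}|\le\ell/s\le\delta$. Hence $\ell|\zeta|\le|\tilde A[I]||z_s|+C\ell(d+\delta|z_s|)+C\bar\varepsilon$. Now use the bound on $d$ and $\ell\gamma_s\le1$. ∎

*Proof of Proposition 1.* Fix a small $\delta$ and then a large $s_0$. Partition $[s_0,\infty)$ into blocks $I_i=[s_i,s_{i+1})$ of lengths $\lfloor\delta/\gamma_{s_i}\rfloor$. Call $I_i$ *bad* if $|\tilde A[I_i]|>\delta|I_i|$, and *good* otherwise. Let $B_{j,k}$ count the bad blocks contained in $[j,k)$.

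Chebyshev's inequality, (F1) and A2 give

$$
\mathbb P(I_i\text{ is bad})\le C|I_i|^{-\kappa}+Cs_i^{-\kappa}\le C\sum_{k\in I_i}\gamma_k^{1+\kappa}.
$$

This bounds $\mathbb EB_{j,k}$.

Apply Lemmas 1 and 2 with $\varepsilon=0$. A good block multiplies $V$ by at most $\exp(-c_1\sum_{k\in I_i}\beta_k)$. A bad block, an incomplete block, or a part of $[0,s_0)$ multiplies $V$ by at most $C$, and the sum of the $\beta_k$ over it is bounded. The interval $[j,k)$ contains at most two incomplete blocks. Multiplying these bounds proves the claim. ∎

Let $m$ be the last block endpoint with $M:=n-m\ge N\log^2n$. Then $M\lesssim1/\beta$. Let $z'_k$, $m\le k\le n$, solve (2) with $z'_m=0$.

**Lemma 3.** *Under the assumptions of Theorem 1,*

$$
\mathbb P(|z_n-z_n'|>n^{-2})\lesssim\nu+\eta .
$$

*There is also an event $\Omega\subset\Omega_0$ with $\mathbb P(\Omega^c)\lesssim\eta$ on which $\max_{m\le k\le n}|z'_k|\lesssim\sqrt\gamma$.*

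*Proof.* Proposition 1 gives $\mathbb EB_{n-T,n}\le CT\gamma^{1+\kappa}$ for $T\le n/2$, and $\mathbb EB_{0,n}\lesssim1+n\gamma^{1+\kappa}$. Thus $\mathbb EB_{n-T,n}\lesssim\beta T(\nu+\eta)$ for all $T\le n$.

Fix a small $c'>0$ and apply Markov's inequality at the $O(\log n)$ values $T=\min\{2^iM,n\}$. Outside an event of probability $\lesssim\nu+\eta$, we get $B_{j,n}\le c'\beta(n-j)$ for all $j\le m$. Then $|\Phi_{j,n}|\le Ce^{-c\log^2n}$ for these $j$. The first claim follows from

$$
z_n-z'_n=\Phi_{0,n}z_0+\sum_{j<m}\Phi_{j+1,n}\Lambda_j\varepsilon_j .
$$

Take $\Omega=\Omega_0\cap\{B_{m,n}=0\}$. Then $\mathbb P(\Omega^c)\lesssim M\gamma^{1+\kappa}\lesssim\eta$. On $\Omega$, every full block in $[m,n)$ is good and has $\bar\varepsilon/\ell\le C\sqrt\gamma\log n$. For a large constant $C'$, Lemmas 1 and 2 show that the bound $V(z')\le C'\sqrt\gamma\log n$ passes from each block endpoint to the next. The first bound of Lemma 2 covers the remaining times. ∎

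## Appendix C. Response of the mean recursion

Put $\Lambda=\Lambda_n$ and $K_t=(\mathrm{Id}-\Lambda A)^t\Lambda$ for $t\ge0$. Let $H_t$ be the slow block row of $K_t$, and define

$$
F_t=\operatorname{diag}\big(0,\ \gamma(\mathrm{Id}-\gamma A_{22})^t\big)\mathbf 1\{t<L\},\qquad \operatorname{var}(K)=\sum_{t\ge0}|K_{t+1}-K_t| .
$$

**Lemma 4.** *We have $K_t\to0$ as $t\to\infty$, and*

$$
|H_t-\beta(\mathrm{Id}-\beta\Delta)^tJ|\le C\beta(e^{-c\gamma t}+qe^{-c\beta t}),\tag{4}
$$

$$
|K_{t+1}-K_t|\le C(\gamma^2e^{-c\gamma t}+\beta^2e^{-c\beta t}),\tag{5}
$$

$$
\operatorname{var}(H)\le\operatorname{var}(K-F)\le C\beta,\qquad\operatorname{var}(F)\le C\gamma,\tag{6}
$$

$$
\beta^{-1}\sum_{t<M}H_t\Gamma H_t^\top=\Sigma+O(q).\tag{7}
$$

*Proof.* Fix a unit vector $v=(v_1,v_2)$. In this proof, write $(x_t,y_t)=K_tv$, define $u_t$ as in (3), and put $p_t=x_t-qA_{12}A_{22}^{-1}y_t$. Then $p_0=\beta Jv$ and

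$$
p_{t+1}=p_t-\beta\Delta x_t,\qquad u_{t+1}=(\mathrm{Id}-\gamma A_{22})u_t+A_{22}^{-1}A_{21}(x_{t+1}-x_t).\tag{8}
$$

Since $q\to0$, we have $|x_t-p_t|\le Cq(|p_t|+|u_t|)$. Therefore

$$
\begin{aligned}
|p_{t+1}|_\Delta&\le(1-c\beta)|p_t|_\Delta+C\beta q|u_t|_{22},\\
|u_{t+1}|_{22}&\le(1-c\gamma)|u_t|_{22}+C\beta|p_t|_\Delta .
\end{aligned}
$$

The quantity $|p_t|_\Delta+q|u_t|_{22}$ starts below $C\beta$ and contracts by a factor $1-c\beta/2$ at each step. We obtain, in turn,

$$
\begin{gathered}
|p_t|\le C\beta e^{-c\beta t},\qquad |u_t|\le C(\gamma e^{-c\gamma t}+q\beta e^{-c\beta t}),\\
|x_t-p_t|\le C\beta(e^{-c\gamma t}+qe^{-c\beta t}).
\end{gathered}
$$

Unrolling the first equation in (8) gives $|p_t-(\mathrm{Id}-\beta\Delta)^tp_0|\le C\beta qe^{-c\beta t}$. This proves (4).

By (3), $|x_{t+1}-x_t|\le C\beta(|x_t|+|u_t|)$ and $|y_{t+1}-y_t|\le C\gamma|u_t|$. These bounds give (5) and $\sum_t|x_{t+1}-x_t|\le C\beta$.

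Let $\tilde u_t=u_t-\gamma(\mathrm{Id}-\gamma A_{22})^tv_2$. It solves the second equation in (8), with $|\tilde u_0|\le C\beta$. Hence $\gamma\sum_t|\tilde u_t|\le C\beta$. Without the truncation at $L$, the fast block of $(K_t-F_t)v$ has increments $-\gamma A_{22}\tilde u_t$. The truncation adds at most $C\gamma e^{-c\gamma L}$ to the variation. This proves the first part of (6), and the bound on $\operatorname{var}(F)$ is a geometric sum.

Finally, by (4), the left side of (7) equals $\Sigma'+O(q)$, where

$$
\Sigma'=\beta\sum_{t\ge0}(\mathrm{Id}-\beta\Delta)^t\Sigma_\varepsilon(\mathrm{Id}-\beta\Delta^\top)^t .
$$

This matrix is bounded and solves $\Delta\Sigma'+\Sigma'\Delta^\top=\Sigma_\varepsilon+\beta\Delta\Sigma'\Delta^\top$. Thus $\Sigma'=\Sigma+O(\beta)$, and $\beta\le q$. ∎

## Appendix D. CLT for the last iterate

By Lemma 3 and (F3), replacing $z_n$ by $z'_n$ costs $\lesssim\nu+\eta$ in convex distance. Since $z'$ depends only on the data after time $m$, making the chain stationary costs at most $Cm^{-\kappa}\le C\eta$. From now on the chain is stationary, $z$ denotes $z'$, and all summation intervals lie in $[m,n)$.

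Write $\beta^{-1/2}x_n=W+R$, where

$$
W=\sum_{k=m}^{n-1}\Pi_k\xi_k,\qquad\Pi_k=\beta^{-1/2}H_{n-1-k},\qquad|\Pi_k|\le C\sqrt\beta .
$$

To measure $R$, introduce two overlapping $\sigma$-fields,

$$
\mathcal G^-=\sigma(X_k:k\le n-3N),\qquad\mathcal G^+=\sigma(X_k:k\ge n-4N).
$$

Let $\|Y\|_{p,*}$ be the infimum of $\|Y^-\|_p+\|Y^+\|_p$ over nonnegative $\mathcal G^\pm$-measurable variables $Y^\pm$ such that $|Y|\le Y^-+Y^+$ on $\Omega$. This is a seminorm, and $\|Y\|_{1,*}\le\|Y\|_{2,*}\le\sup_\Omega|Y|$. It also satisfies

$$
\|YY'\|_{1,*}\le2\|Y\|_{2,*}\|Y'\|_{2,*},\qquad\|\tilde A[I]\|_{2,*}\le C|I|^{1-\kappa/2}.\tag{9}
$$

For the first bound, normalize both factors and use $(s+t)(s'+t')\le(s^2+s'^2)+(t^2+t'^2)$. For the second, cut $I$ at $n-3N$ and use (F1).

Set $\alpha=\min\{\kappa,1/2\}$ and $\tau=\beta^{\alpha/(1+2\alpha)}$. Then $\tau^2\ge\beta$ and $(\beta/\tau^2)^\alpha=\tau$.

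**Lemma 5.** $\rho^{\rm Conv}(W+R,\mathcal N(0,\Sigma))\lesssim\tau+q+\mathbb P(\Omega^c)+\|R\|_{1,*}$.

**Lemma 6.** $\|R\|_{1,*}\lesssim n^{-r}$.

*Proof of Theorem 1.* By Lemmas 3, 5 and 6, it remains to bound $\tau$. If $\kappa\ge1/2$, then $\tau=\beta^{1/4}=(q\cdot\gamma/\sqrt\beta)^{1/2}$. If $\kappa<1/2$, then $\tau\le\beta^{\kappa/(2+\kappa)}=(q^{1+\kappa}\eta)^{1/(2+\kappa)}$. In both cases $\tau\le Cn^{-r}$. ∎

### Proof of Lemma 5

**(I) Replacement by Gaussian variables.** Let $\zeta_k$ be i.i.d. $\mathcal N(0,\Gamma)$ and independent of the chain. Put $W[I]=\sum_{k\in I}\Pi_k\xi_k$ and $Z[I]=\sum_{k\in I}\Pi_k\zeta_k$.

Let $I=[s,t)$, and let $G$ be a further independent Gaussian vector. Suppose that $G+Z[k+1,t)$ has covariance at least $\tau_k^2\mathrm{Id}$, where $\beta\le\tau_k^2\le C$. We claim that, for every Borel set $S$,

$$
|\mathbb P(W[I]+G\in S)-\mathbb P(Z[I]+G\in S)|\lesssim\sum_{k\in I}(\beta/\tau_k^2)^{1+\alpha}.\tag{10}
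$$

The only property of the weights that we use is $|\Pi_k|\le C\sqrt\beta$.

Let $\psi_k(v)=\mathbb P(v+G+Z[k+1,t)\in S)$. Its derivatives of order $i\le3$ are bounded by $C\tau_k^{-i}$. Put $T_k=W[s,k)$, with $T_k=0$ for $k\le s$. The difference in (10) equals

$$
\sum_{k\in I}\mathbb E\big[\psi_k(T_k+\Pi_k\xi_k)-\psi_k(T_k+\Pi_k\zeta_k)\big].
$$

Expand each summand at $T_k$. The linear terms have mean zero, and the cubic remainders are $O((\beta/\tau_k^2)^{3/2})$. The quadratic term is

$$
\tfrac12\,\mathbb E\big\langle\Pi_k^\top\nabla^2\psi_k(T_k)\Pi_k,\ \xi_k\xi_k^\top-\Gamma\big\rangle .
$$

Write $\nabla^2\psi_k(T_k)$ as the constant $\nabla^2\psi_k(0)$, which contributes zero, plus the $O(\log n)$ differences

$$
\nabla^2\psi_k(T_{k+1-2^i})-\nabla^2\psi_k(T_{k+1-2^{i+1}}),\qquad i\ge0.
$$

The $i$-th difference is $\mathcal F_{k+1-2^i}$-measurable. By (F2), outside a negligible event its norm is

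$$
\lesssim\tau_k^{-2}\min\{1,(2^i\beta/\tau_k^2)^{1/2}\}\le\tau_k^{-2}(2^i\beta/\tau_k^2)^\alpha .
$$

By (F1), it contributes $\lesssim(\beta/\tau_k^2)^{1+\alpha}2^{i(\alpha-\kappa)}$. Since $\alpha\le\kappa$, this proves (10).

**(II) Two smoothing intervals.** Let $I=[s,t)$ be either $[n-2N,n-N)$ or $[n-6N,n-5N)$. The matrices $(\mathrm{Id}-\beta\Delta)^j$, $j\le6N$, have bounded inverses. Hence (4) and A3 give $\Pi_k\Gamma\Pi_k^\top\succeq c\beta\,\mathrm{Id}$ for $k\in I$.

Apply (10) with $G\sim\mathcal N(0,\tau^2\mathrm{Id})$ and $\tau_k^2=\tau^2+c\beta(t-1-k)$. Its right side is at most $C(\beta/\tau^2)^\alpha=C\tau$. Removing $G$ by (F3) gives

$$
\rho^{\rm Conv}(W[I],Z[I])\lesssim\tau,\qquad\operatorname{Cov}Z[I]\succeq c\,\mathrm{Id}.\tag{11}
$$

Put $\ell_0=\lceil\tau^2/\beta\rceil\le N$ and define

$$
\mathcal H=\sigma(X_k:k\le s-\ell_0\text{ or }k\ge t+\ell_0),\qquad W^{\rm out}=W[m,s-\ell_0)+W[t+\ell_0,n).
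$$

The vector $W^{\rm out}$ is $\mathcal H$-measurable. By (F2), $|W-W[I]-W^{\rm out}|\lesssim\tau$ outside a negligible event. By (F1), applied at both gaps, we may treat $W[I]$ as independent of $\mathcal H$ at a total variation cost of $C\ell_0^{-\kappa}\le C\tau$.

A neighbourhood of the boundary of a convex set is a difference of two convex sets. We may therefore condition on $\mathcal H$ and use (11) and (F3). For convex $S$ and $\mathcal H$-measurable $Y\ge0$, this gives

$$
\mathbb P(\operatorname{dist}(W,\partial S)\le Y)\lesssim\tau+\mathbb EY,\tag{12}
$$

$$
|\mathbb P(W\in S)-\mathbb P(Z[I]+W^{\rm out}\in S)|\lesssim\tau .\tag{13}
$$

For the first choice of $I$ we have $\mathcal H\supset\mathcal G^-$, and for the second we have $\mathcal H\supset\mathcal G^+$.

**(III) Conclusion.** Apply (10) to $W^{\rm out}$, giving weight zero to the omitted indices and taking $G=Z[I]$. Now $\tau_k$ can be taken constant, so the error is $\lesssim M\beta^{1+\alpha}\lesssim\tau$.

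By (7), the resulting centered Gaussian vector has covariance $\Sigma+O(q+\tau^2)$. Since $\Sigma\succ0$, its law is within $O(q+\tau^2)$ of $\mathcal N(0,\Sigma)$ in total variation. Together with (13), this gives $\rho^{\rm Conv}(W,\mathcal N(0,\Sigma))\lesssim\tau+q$.

Finally, if $|R|\le Y^-+Y^+$ on $\Omega$, then

$$
|\mathbb P(W+R\in S)-\mathbb P(W\in S)|\le\mathbb P(\Omega^c)+\sum_\pm\mathbb P(\operatorname{dist}(W,\partial S)\le2Y^\pm).
$$

Apply (12) to both terms and take the infimum over $Y^\pm$. ∎

### Proof of Lemma 6

Extend all sequences by zero before time $m$. For a kernel that tends to zero, summation by parts gives

$$
(K*h)_k:=\sum_{t\ge0}K_th_{k-1-t}=\sum_{t\ge0}(K_t-K_{t+1})\,h[k-1-t,k).\tag{14}
$$

The error made by freezing the step sizes is

$$
f_k=(\Lambda^{-1}-\Lambda_k^{-1})(z_{k+1}-z_k)=(\Lambda^{-1}\Lambda_k-\mathrm{Id})(\varepsilon_k-Az_k-\tilde A_kz_k).\tag{15}
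$$

The diagonal entries of $\Lambda^{-1}\Lambda_k-\mathrm{Id}$ are monotone in $k$ and are at most $CM/n\lesssim\nu$. Recursion (2) now reads $z=K*(\varepsilon+f-\tilde Az)$. We split it as

$$
z=z^{\rm f}+z^{\rm s}+e,\qquad z^{\rm f}=F*\varepsilon,\qquad z^{\rm s}=(K-F)*\varepsilon,\qquad e=K*(f-\tilde Az).
$$

Since $\sqrt\beta R=(H*(\varepsilon-\xi+f-\tilde Az))_n$, equations (6) and (14) give

$$
\|R\|_{1,*}\le C\sqrt\beta\,\max_I\big\{1+\|f[I]\|_{2,*}+\|(\tilde Az)[I]\|_{1,*}\big\}.\tag{16}
$$

The first term is harmless, because $\sqrt\beta\le\gamma/\sqrt\beta$.

**(I) A subdivision inequality.** Halve $I=[s,t)$ repeatedly until only singletons remain. By induction, for any sequence $v$,

$$
(\tilde Av)[I]=\tilde A[I]v_s+\sum_{[s',t')}\tilde A[j,t')\,(v_j-v_{s'}).
$$

The sum runs over the intervals that are halved, and $j$ is the point at which $[s',t')$ is cut. There are $O(\log n)$ generations, each of total length at most $|I|$.

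Suppose that $v_k$ has size at most $\bar v$, and that its increments over at most $\ell$ steps have size at most $\phi(\ell)$. Then $(\tilde Av)[I]$ has size

$$
\lesssim|I|^{1-\kappa/2}\,\bar v+|I|\max_{\ell\le|I|}\ell^{-\kappa/2}\phi(\ell).\tag{17}
$$

By (9) and (F1), this statement holds in each of three senses:

- uniform bounds on $\Omega$ give a bound in $\|\cdot\|_{2,*}$;
- bounds in $\|\cdot\|_{2,*}$ give a bound in $\|\cdot\|_{1,*}$;
- uniform bounds on $\Omega_0$ give a bound in $L^2$ on $\Omega_0$.

**(II) Preliminary bounds.** Write $\ell_\gamma=\min\{\ell,1/\gamma\}$. On $\Omega$ we have $|z_k|\lesssim\sqrt\gamma$. By (2), the increments of $z$ over $\ell$ steps are $\lesssim\min\{\gamma\sqrt\ell+\gamma^{3/2}\ell,\sqrt\gamma\}\lesssim\gamma\sqrt{\ell_\gamma}$. For $|I|=\ell$, inequality (17) and the second form of (15) therefore give

$$
\|(\tilde Az)[I]\|_{2,*}\lesssim\sqrt\gamma\,\ell\,\ell_\gamma^{-\kappa/2},\qquad\|f[I]\|_{2,*}\lesssim\nu\,\ell\,\ell_\gamma^{-1/2}.\tag{18}
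$$

**(III) The term $f$.** Let $\chi=\max_k\|x_k\|_{2,*}$, which is finite. Summation by parts in the first form of (15) gives $\|f[I]\|_{2,*}\lesssim\nu(\chi/\beta+\gamma^{-1/2})$. Since $x=H*(\varepsilon+f-\tilde Az)$, equations (6), (14) and (18) yield

$$
\chi\lesssim\sqrt\beta+\nu\chi+\nu\beta/\sqrt\gamma+\gamma^{(1+\kappa)/2}.
$$

Here $\gamma^{(1+\kappa)/2}=\sqrt{\eta\beta}\le\sqrt\beta$, and $\nu$ decays polynomially. Thus $\chi\lesssim\sqrt\beta$, and

$$
\sqrt\beta\,\|f[I]\|_{2,*}\lesssim\nu .
$$

**(IV) The term $\tilde Ae$.** Put

$$
h=f-\tilde Az,\qquad \omega(\ell)=\sqrt\gamma\,\ell^{-\kappa/2}+\nu\ell^{-1/2},\qquad \omega_0=\omega(1/\gamma).
$$

For $|I|=\ell$, (18) gives $\|h[I]\|_{2,*}\lesssim\ell\,\omega(\ell_\gamma)\le(\ell+1/\gamma)\omega_0$. Inserting this and (5) into (14), we get $\|e_k\|_{2,*}\lesssim\omega_0$.

Also $e_{k+1}-e_k=\Lambda(h_k-Ae_k)$. Hence the increments of $e$ over at most $\ell$ steps are $\lesssim\gamma\ell_\gamma\omega(\ell_\gamma)$ in $\|\cdot\|_{2,*}$. The function $\ell^{1-\kappa/2}\omega(\ell)$ is increasing because $\kappa<1$. So (17) gives

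$$
\sqrt\beta\,\|(\tilde Ae)[I]\|_{1,*}\lesssim\beta^{-1/2}\gamma^{\kappa/2}\omega_0=\eta\sqrt q+\nu\sqrt\eta .
$$

**(V) The term $\tilde Az^{\rm s}$.** Shifting a summation window by $\ell$ steps changes the sum by two sums of length at most $\ell$. By (6) and (14), on $\Omega_0$ the increments of $z^{\rm s}$ over $\ell$ steps are therefore $\lesssim\beta\sqrt\ell$. In particular, $|z_k^{\rm s}|\lesssim\sqrt\beta$. By (17),

$$
\sqrt\beta\,\|(\tilde Az^{\rm s})[I]\|_{2,*}\lesssim\beta^{\kappa/2}\le\gamma^{\kappa/2}=\sqrt{q\eta}.
$$

**(VI) The term $\tilde Az^{\rm f}$.** The variable $\tilde A_kz_k^{\rm f}$ is bounded and depends only on $X_{k-L+1},\dots,X_{k+1}$. Cutting $I$ at $n-3N$ thus leaves one $\mathcal G^-$-measurable sum and one $\mathcal G^+$-measurable sum. It suffices to bound the ordinary $L^1$ norm for every $I$.

We first bound the mean. In $z_k^{\rm f}=\sum_{t<L}F_t\varepsilon_{k-1-t}$, group the terms with $2^i\le t+1<2^{i+1}$. This group is $\mathcal F_{k+1-2^i}$-measurable, and it is $\lesssim\gamma2^{i/2}$ on $\Omega_0$. By (F1),

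$$
|\mathbb E[\tilde A_kz_k^{\rm f}]|\lesssim\gamma\sum_{2^i\le L}2^{i(1/2-\kappa)}\lesssim\gamma+\gamma^{1/2+\kappa}.
$$

For the fluctuations, cut $I=[s,t)$ into consecutive pieces of length $L$, the last one possibly shorter. There are $\lesssim1/q$ pieces. Let $Y_j$, $j\ge1$, be the sum of $\tilde A_kz_k^{\rm f}$ over the $j$-th piece.

As in (V), on $\Omega_0$ we have $|z_k^{\rm f}|\lesssim\sqrt\gamma$, with increments $\lesssim\gamma\sqrt\ell$ over $\ell$ steps. Hence $|Y_j|\lesssim\gamma^{-1/2}$ on $\Omega_0$, and (17) gives $\|Y_j\|_2\lesssim\gamma^{(\kappa-1)/2}$.

Put $\bar Y_j=\mathbb E[Y_j\mid\mathcal F_{s+(j-3)L}]$. The variable $Y_j$ depends only on the states with indices in $(s+(j-2)L,\,s+jL]$. So (F1) gives $\|\bar Y_j-\mathbb EY_j\|_1\lesssim\gamma^{\kappa-1/2}$. The variables $Y_j-\bar Y_j$ are orthogonal when their indices differ by at least $3$. Combining these estimates,

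$$
\begin{aligned}
\sqrt\beta\,\|(\tilde Az^{\rm f})[I]\|_1
&\lesssim\sqrt\beta\,\Big\{\frac{\gamma+\gamma^{1/2+\kappa}}{\beta}+\frac{\gamma^{\kappa-1/2}}{q}+\frac{\gamma^{(\kappa-1)/2}}{\sqrt q}\Big\}\\
&\lesssim\frac\gamma{\sqrt\beta}+\eta\sqrt q+\sqrt{q\eta}.
\end{aligned}
$$

The final bounds in (III)–(VI) are all $\lesssim n^{-r}$. Substituting them into (16) proves the lemma. ∎

## Appendix E. Proofs of the lower bounds

### Example 1

*Proof of Theorem 2, part 1.* Put $G_k=\prod_{i=k}^{n-1}(1-\beta_i)$. Then $\theta_n=\vartheta_1+\vartheta_2+\vartheta_3$, where

$$
\begin{gathered}
\vartheta_1=\sum_{k<n}\beta_kG_{k+1}\sigma'_{k+1},\qquad \vartheta_2=\sum_{k<n}\beta_kG_{k+1}(\sigma_{k+1}-w_k),\\
\vartheta_3=\sum_{k<n}\beta_kG_{k+1}\sigma_kw_k .
\end{gathered}
$$

These terms are orthogonal. The first is centered and independent of the others. The second is odd in $\sigma$, and the third is even.

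Since $\mathbb E[\sigma_kw_k]=\gamma_{k-1}\ge\gamma$ for $k\ge1$, we have $\mathbb E\theta_n\ge\gamma(1-G_1)\ge\gamma/2$.

Next, $G_{k+1}^2-G_k^2\le2\beta_kG_{k+1}^2$, so

$$
\begin{aligned}
2\,\mathbb E\vartheta_1^2&\ge\sum_{k<n}\beta_k(G_{k+1}^2-G_k^2)\\
&\ge\beta(1-G_0^2)+(\beta_{n-N}-\beta)(G_{n-N}^2-G_0^2)\ge\beta(1+c\nu).
\end{aligned}
$$

The last step uses $G_0\le e^{-n\beta}$, $G_{n-N}\ge c$ and $\beta_{n-N}-\beta\ge c\beta\nu$.

If $n-k\le1/(4\gamma)$, the coefficient of $\sigma_{k+1}$ in $\vartheta_2$ is at least $\beta_k\{G_{k+1}-\gamma_k(n-k)\}\ge\beta/2$. Thus $\mathbb E\vartheta_2^2\ge c\beta q$. For $T=\theta_n/\sqrt\beta$ we conclude that

$$
\mathbb ET\ge\frac{\gamma}{2\sqrt\beta},\qquad\mathbb ET^2-\frac12\ge c(\nu+q).\tag{19}
$$

The variable $T$ is a polynomial of degree at most two in independent signs. Hence $\|T\|_p\le(p-1)\|T\|_2$ for $p\ge2$ (O'Donnell 2014, Theorem 9.21). The Paley–Zygmund inequality then gives $\mathbb P(T^2\ge\frac12\mathbb ET^2)\ge c$. So $\mathsf d_n\ge c/2$ whenever $\|T\|_2$ exceeds a large constant.

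Otherwise the moment bounds give $\mathbb P(|T|>t)\le Ce^{-ct}$. Integrating the difference of the distribution functions, we find

$$
|\mathbb ET|+|\mathbb ET^2-\tfrac12|\le\int(1+2|t|)\min\{\mathsf d_n,Ce^{-c|t|}\}\,dt\le C\mathsf d_n\log^2n+C/n .
$$

Together with (19), this proves the claim. ∎

These estimates are uniform in $k_0\le n$. Applied to $\vartheta_1$ alone, they give the term $\nu$ for a recursion with i.i.d. noise.

### Example 2

**The assumptions.** The function $\Psi$ is positive and concave, so $\Psi(j)/\Psi(j+1)$ increases to $1$. It is therefore a distribution function, and

$$
\mathbb P(D_k>j)\ge\Psi(j+1)-\Psi(j)\ge\tfrac\kappa2(j+2)^{-1-\kappa}.
$$

Since $\mathbb P(Q_{k+1}\le j)=\mathbb P(Q_k\le j+1)\,\mathbb P(D_{k+1}\le j)$, the law $\Psi$ is invariant. It gives mass $1/2$ to zero, so $A_{22}=2$ and $\Delta=1/2$. This proves A1.

Two copies of the chain driven by the same $D$ and $U$ agree at time $k\ge1$ if both start with $Q_0\le k$. The integral in A2 is thus at most $2(1-\Psi(k))=(k+1)^{-\kappa}$. Finally, $\varepsilon_k=(U_{k+1},0)$, so A3 holds with $g=\varepsilon$ and $\Sigma_\varepsilon=1/3$.

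**Amplification.** Let $\phi_{j,k}$ be the upper left entry of $\Phi_{j,k}$. The one-step matrices have nonnegative entries. Hence

$$
\phi_{j,l}\ge\phi_{j,k}\phi_{k,l}\quad(j\le k\le l),\qquad \phi_{k,k+1}=1-\beta_k\ge e^{-2\beta_k}.
$$

Suppose that $D_{s+1}>\ell\ge2$. Then $\mathbf A_{22}=-1$ during steps $s,\dots,s+\ell-1$. In the matrix product, keep only the path that moves from $\theta$ to $w$, stays there, and returns at the last step. This gives

$$
\phi_{s,s+\ell}\ge\beta_t\gamma_t(1+\gamma_t)^{\ell-2}\qquad\text{for every }t\ge s+\ell .\tag{20}
$$

Call an interval of length $2\ell$ *active* if $D_{s+1}>\ell$ for some $s$ in its first half. Disjoint intervals are active independently, each with probability at least $c\ell^{-\kappa}$.

Condition on all variables except $U_s$, where $1\le s\le k$. Then $\theta_k$ is affine in $U_s$, with slope $\beta_{s-1}\phi_{s,k}>0$. Therefore

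$$
\mathbb P\big(|\theta_k|\le v\mid Q_0,(D_j)_j\big)\le\frac{v}{\beta_{s-1}\phi_{s,k}}.\tag{21}
$$

For instance, take $s=\lceil n/2\rceil$ and $\ell=n-s$ in (20) and (21). This gives $\mathbb E|\theta_n|\ge\exp(cn^{1-a})$, as claimed in Section 2.

*Proof of Theorem 2, part 2.* Take $\ell=\lceil6\gamma^{-1}\log n\rceil=o(N)$. The right side of (20) at $t=n$ is then at least $n^3$. The window $[n-N,n)$ contains at least $N/(4\ell)$ disjoint intervals of length $2\ell$. At least one of them is active with probability at least $c\min\{1,N\ell^{-1-\kappa}\}\gtrsim\eta$.

On this event $\phi_{n-N,n}\ge cn^3$. By (21), $\mathbb P(|\theta_n|>1)\gtrsim\eta$. The Gaussian probability of $\{|v|>\beta^{-1/2}\}$ is negligible, so $\mathsf d_n\gtrsim\eta$.

The last statement of the theorem follows because the convex distance dominates the distance between corresponding marginals. ∎

*Proof of Theorem 3.* Keep the same $\ell$. Place as many disjoint intervals of length $2\ell$ as possible in $[1,n)$, and let $\mathcal K_n$ count the active ones. This variable is binomial, with mean at least $cn\ell^{-1-\kappa}\gtrsim n^{1-(1+\kappa)a}$.

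By Chernoff's inequality and the Borel–Cantelli lemma, almost surely $\mathcal K_n\ge\frac12\mathbb E\mathcal K_n$ for all large $n$. Since $1-(1+\kappa)a>1-b$, it follows that

$$
\log\phi_{1,n}\ge3\mathcal K_n\log n-2\sum_{k<n}\beta_k\ge n^{1-(1+\kappa)a-o(1)} .
$$

By (21), $\mathbb P(|\theta_n|\le n^{-2}\beta_0\phi_{1,n})\le n^{-2}$. A second application of Borel–Cantelli proves the lower bound.

For the upper bound, note that $(1+\kappa)a<1$ and $a>1/2$ force $\kappa<1$. Unroll (2) and apply Proposition 1. This gives $|z_n|\le Cn\exp(CB_{0,n})$, with $\mathbb EB_{0,n}\le Cn^{1-(1+\kappa)a}$. Apply Markov's inequality and Borel–Cantelli along $n=2^i$, and use the monotonicity of $B_{0,n}$. Almost surely, $B_{0,n}=O(n^{1-(1+\kappa)a}\log^2n)$. ∎

*Proof of Corollary 1.* By Theorems 1–3, it suffices to maximize $r$. Its definition gives $b\le1-r$ and $a\le b-r$. Hence

$$
r\le a-\frac b2\le\frac{1-3r}2,\qquad r\le(1+\kappa)a-b\le\kappa-(1+2\kappa)r .
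$$

These inequalities say that $r\le r^\star$. Substituting $a=1-2r^\star$ and $b=1-r^\star$ gives equality. The bound $1/5$ uses only the first three exponents, which Example 1 attains with a uniformly geometrically ergodic chain. ∎

*Proof of Proposition 2.* Take $\ell=\lceil(C'\log n)^{1/(1-a)}\rceil$ with $C'$ large. The interval $[\ell,3\ell)$ is active with probability at least $c\ell^{-\kappa}$. On this event, let $s$ be the first index in $[\ell,2\ell)$ with $D_{s+1}>\ell$.

Every iterate has a nonnegative slope in $U_s$. By (20) with $t=3\ell$, the slope of $\bar\theta_n$ in $U_s$ is at least

$$
n^{-1}\beta_{s-1}\phi_{s,s+\ell}\ge n^{-1}\exp(c\ell^{1-a})\ge2 .
$$

The index $s$ is independent of $U$. So, conditionally on this event, $|\bar\theta_n|>1$ with probability at least $1/2$. This proves the first claim. The second follows because a fixed Gaussian law gives negligible mass to $\{|v|>\sqrt n\}$. ∎
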